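# The Price of an Unknown Spreading Speed in Infection Source Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes of a network must report their infection timestamps for the source to be identifiable. If only the start time is unknown, the answer is the size $\psi$ of a smallest doubly resolving set. We ask how many more observers are needed if the mean propagation delay is also unknown. One more suffices in bipartite graphs, and six more in planar graphs. Over all graphs with at most $n$ nodes, we show that the worst-case increase is a factor of $2^{\sqrt{\log_2 n}}$, up to a power of $\log n$. In terms of $\psi$ alone, the worst-case number of observers is $2^{\Theta(\psi)}$. The upper bounds are constructive. The lower bounds come from graphs in which any small observer set confuses two sources that are at least half a diameter apart.

## I. Introduction

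When a rumor or a virus spreads through a network, a few monitored nodes can record when it reaches them. These timestamps reflect the distances from the source, but they also depend on when the infection started and how fast it travels. For a new infection, neither is likely to be known.

Tang, Ji and Tay [1] therefore estimate the start time and the diffusion parameters jointly with the source. In their simulations, this estimator is competitive with methods that are given the diffusion parameters, which suggests that an unknown speed costs little. A count of unknowns suggests the same, since one more scalar should take about one more timestamp. In this paper, we determine what it costs in the worst case.

### A. Related Works

Source estimation from partial timestamps with known Gaussian delays was studied in [2]. The paper [1] removes the knowledge of the mean and variance, and its Gromov matrices are developed further in [3]. The estimator of [4] maximizes the Pearson correlation between timestamps and distances, and so does not need the speed either. These works design estimators for a given set of observers.

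Observer placement has been studied mainly for a known speed. Doubly resolving sets were introduced in [5]. Chen, Hu and Wang [6] showed that they are exactly the observer sets that locate every source when delays equal one and the start time is unknown. They also gave a $(1+o(1))\ln n$-approximation algorithm for $\psi$, and observed that an unknown start time can raise the number of observers from $2$ to $n/2$. Their work is the closest to ours. Later papers treat budgets and random delays [7], adaptive queries [8] and approximate localization [9]; see [10] for a survey. To our knowledge, the number of observers needed when the speed is unknown has not been compared with $\psi$ before.

### B. Our Contributions

Let $\psi_{\rm aff}(G)$ be the least number of observers that identify every source in $G$ when both the start time and the speed are unknown (Definition 1). Our main result is the following.

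**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold, with maxima taken over connected graphs with at least two nodes.*

*(i) For all sufficiently large $n$,*
$$
c\,(\log n)^{-5/4}\,2^{\sqrt{\log n}}\;\le\;\max_{|V(G)|\le n}\frac{\psi_{\rm aff}(G)}{\psi(G)}\;\le\;C\,(\log n)^{3/2}\,2^{\sqrt{\log n}} .
$$

*(ii) For every integer $k\ge 400$,*
$$
\frac{2^{k/100}}{k}\;\le\;\max_{\psi(G)\le k}\psi_{\rm aff}(G)\;\le\;k+3^{k-1}.
$$

Logarithms are to base 2, so (i) identifies the leading constant in the exponent. One family of graphs gives both lower bounds. We also show that the cost is a bounded number of observers in bipartite graphs and in graphs of bounded minimum degree.

Section II sets up the problem. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes, and the Appendix relates identifiability to the Gaussian delay model.

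*Notations:* We write $\log$ for $\log_2$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for a standard basis vector. The graph distance is $d(u,v)$, and $\mathcal B(u,r)$ is the set of nodes within distance $r$ of $u$. The radius of $G$ is $\operatorname{rad}(G)=\min_u\max_v d(u,v)$, and a minimizing $u$ is a center. The distribution $\mathcal{TN}(\mu,\sigma^2)$ is the Gaussian $\mathcal N(\mu,\sigma^2)$ conditioned to be non-negative.

## II. Problem Formulation

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes. A source $s\in V$ starts an infection at an unknown time $t_0$. We observe the vector $\mathbf T$ of infection times on a set $U\subset V$ chosen in advance. Let $\mathbf d_s=(d(s,u))_{u\in U}$. If every edge has the same unknown delay $\mu>0$, then
$$
\mathbf T=t_0\mathbf 1+\mu\,\mathbf d_s .
$$
This is the mean vector in the likelihood of [1]. Two sources can produce the same vector exactly when they are confusable in the following sense.

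**Definition 1.** Nodes $s$ and $s'$ are *confusable on $U$* if there are $a>0$ and $b\in\mathbb R$ such that
$$
d(s,u)=a\,d(s',u)+b\qquad\text{for all }u\in U. \tag{1}
$$
The set $U$ is *affinely resolving* if no two distinct nodes are confusable on it. It is *doubly resolving* if no two distinct nodes satisfy (1) with $a=1$. The least sizes of such sets are $\psi_{\rm aff}(G)$ and $\psi(G)$, respectively.

The set $V$ is affinely resolving because $s$ is the unique minimizer of $d(s,\cdot)$. Hence $\psi(G)\le\psi_{\rm aff}(G)\le n$. As an example, the two ends of a path with five nodes are doubly resolving. They are not affinely resolving, since the first two nodes have distance vectors $(0,4)$ and $(1,3)$.

### A. A Small-Noise Interpretation

Definition 1 also governs random delays. Let the delays be i.i.d. $\mathcal{TN}(\mu,\eta^2\mu^2)$, and let each node be infected along its fastest path from $s$. For $\eta>0$, define the minimax error
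$$
P_e(U,\eta)=\inf_{\hat s}\ \sup_{s,\,t_0,\,\mu}\ \mathbb P(\hat s(\mathbf T)\ne s).
$$

**Proposition 1.** *If $U$ is affinely resolving and $|U|\ge3$, then $P_e(U,\eta)\to0$ as $\eta\to0$. If $U$ is not affinely resolving, then $\liminf_{\eta\to0}P_e(U,\eta)>0$.*

The proof is in the Appendix. In particular, when the noise is small, its covariance structure cannot reliably separate two confusable sources.

## III. Observer Placement with Unknown Speed

In this section, we enlarge a given doubly resolving set to an affinely resolving one.

### A. Preliminaries

We say that an edge $uv$ *calibrates* $s$ if $d(s,u)\neq d(s,v)$. If $s$ is the source, the timestamps at the ends of such an edge differ by exactly $\mu$.

**Lemma 1.** *Suppose that $U$ contains a doubly resolving set, and that distinct nodes $s,s'$ are confusable on $U$. Then no edge with both ends in $U$ calibrates $s$ or $s'$.*

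*Proof.* In (1) we must have $a\ne1$. For an edge $uv$ inside $U$,
$$
d(s,u)-d(s,v)=a\,\big(d(s',u)-d(s',v)\big).
$$
Both differences lie in $\{-1,0,1\}$. As $a>0$ and $a\neq1$, both vanish. ∎

**Proposition 2.** *Let $\psi=\psi(G)$, and let $\delta$ be the minimum degree of $G$.*

*(i) If $G$ is bipartite, then $\psi_{\rm aff}(G)\le\psi+1$.*

*(ii) $\psi_{\rm aff}(G)\le\psi+\delta+1$. In particular, $\psi_{\rm aff}(G)\le\psi+6$ if $G$ is planar.*

*(iii) $\psi_{\rm aff}(G)\le\psi+3^{\psi-1}$.*

*(iv) Every doubly resolving set that induces a connected subgraph is affinely resolving.*

*Proof.* Let $W$ be a doubly resolving set of size $\psi$.

(i) In a bipartite graph, every edge calibrates every node. Add one neighbor of a node of $W$ and apply Lemma 1.

(ii) Add a node $v$ and all its neighbors to $W$. Each $s\ne v$ is calibrated by the first edge of a shortest path from $v$ to $s$, and $v$ is calibrated by any edge at $v$. By Lemma 1, the enlarged set is affinely resolving. Choose $v$ of degree $\delta$, which is at most 5 in a planar graph.

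(iii) Use the same construction with $v\in W$. We bound the degree of $v$ by the standard count for resolving sets (cf. [11]). The neighbors of $v$ have distinct vectors of distances to $W$. In these vectors, the entry at $v$ is 1 and every other entry takes at most three values. So $v$ has at most $3^{\psi-1}$ neighbors.

(iv) Suppose that distinct $s,s'$ are confusable on such a set. By Lemma 1 and connectedness, $\mathbf d_s$ and $\mathbf d_{s'}$ are constant vectors. Then (1) holds with $a=1$, a contradiction. ∎

### B. Calibration in General Graphs

If the radius is small, we can afford to connect the observers and use Proposition 2(iv). If it is large, we look for edges that calibrate many nodes at once. The next lemma shows that without such edges, balls would grow too fast to fit in the graph.

**Lemma 2.** *Let $q\ge1$ be an integer with $\operatorname{rad}(G)\ge5\cdot2^q$, and let $M=(2q+1)n^{1/q}+3$. For every non-empty $S\subset V$, some edge calibrates at least $|S|/M$ nodes of $S$.*

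*Proof.* Let $s$ be uniformly distributed on $S$. Let $\varepsilon>0$ be the maximum, over all edges, of the probability that the edge calibrates $s$. We must show that $1/\varepsilon\le M$, so we may assume $\varepsilon<1/3$. Summing along a shortest path gives
$$
\mathbb E\,|d(s,u)-d(s,v)|\le\varepsilon\, d(u,v)\qquad\text{for all }u,v\in V. \tag{2}
$$

Let $m(r)=\min_u|\mathcal B(u,r)|$. We claim that for integers $0\le r<\ell$ with $3\ell\le\operatorname{rad}(G)$,
$$
m(\ell+r)\ \ge\ \frac{1-3\varepsilon}{\varepsilon}\cdot\frac{\ell-r}{\ell+r}\cdot m(r). \tag{3}
$$

Fix $u$, and choose $z$ with $d(u,z)=3\ell$. If $d(s,u)<\ell$, then
$$
d(s,z)-d(s,u)\ge3\ell-2d(s,u)>\ell .
$$
By (2) and Markov's inequality, this has probability at most $3\varepsilon$.

If instead $d(s,u)\ge\ell$, let $y$ be the node at distance $\ell$ from $u$ on a shortest path from $u$ to $s$. Every $v\in\mathcal B(y,r)$ lies in $\mathcal B(u,\ell+r)$ and satisfies $d(s,u)-d(s,v)\ge\ell-r$. Taking expectations and using (2), we obtain
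$$
(1-3\varepsilon)(\ell-r)\,m(r)\le\sum_{v\in\mathcal B(u,\ell+r)}\mathbb E\,|d(s,u)-d(s,v)|\le\varepsilon(\ell+r)\,|\mathcal B(u,\ell+r)|.
$$
This proves (3).

Now put $r_0=0$, $\ell_i=r_i+\lfloor r_i/q\rfloor+1$ and $r_{i+1}=\ell_i+r_i$. Since $\ell_i-r_i>r_i/q$, we have $(\ell_i+r_i)/(\ell_i-r_i)\le2q+1$. Also $r_{i+1}+1\le(2+1/q)(r_i+1)$, so for $i<q$,
$$
3\ell_i\le3r_q\le3(2+1/q)^q\le3\sqrt e\,2^q<5\cdot2^q .
$$
We may thus apply (3) for $i=0,\dots,q-1$. As $m(0)=1$,
$$
n\ge m(r_q)\ge\left(\frac{1-3\varepsilon}{(2q+1)\varepsilon}\right)^{q},
$$
which rearranges to $1/\varepsilon\le M$. ∎

The two cases are combined in the following procedure.

> **Algorithm 1** Greedy Speed Calibration (GSC)
>
> **Input:** $G$ and a doubly resolving set $W$. **Output:** an observer set $U$.
>
> 1. Set $q=\lceil\sqrt{\log n}\,\rceil$.
> 2. If $\operatorname{rad}(G)<5\cdot2^q$, join each node of $W$ to a fixed center by a shortest path, and return the nodes of these paths.
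> 3. Otherwise, set $U=W$ and $S=V$.
> 4. While $S\neq\emptyset$, choose an edge that calibrates the most nodes of $S$, add its ends to $U$, and remove the nodes it calibrates from $S$.
> 5. Return $U$.

**Proposition 3.** *GSC returns an affinely resolving set of size at most $C(\log n)^{3/2}\,2^{\sqrt{\log n}}\,|W|$, where $C$ is an absolute constant.*

*Proof.* A set returned in step 2 is affinely resolving by Proposition 2(iv). Its size is at most $1+|W|\operatorname{rad}(G)\le10\cdot2^{\sqrt{\log n}}|W|$.

In step 4, Lemma 2 shows that $|S|\le n(1-1/M)^t<ne^{-t/M}$ after $t\ge1$ iterations. The loop therefore ends with $|U|\le|W|+2\lceil M\ln n\rceil$. Every node is then calibrated by an edge inside $U$, so $U$ is affinely resolving by Lemma 1. Finally, $n^{1/q}\le2^{\sqrt{\log n}}$ gives $M=O(\sqrt{\log n}\;2^{\sqrt{\log n}})$. ∎

Propositions 3 and 2(iii) are the upper bounds of Theorem 1. GSC runs in time $O(|V||E|)$ if we compute all distances by breadth-first search and keep, for each edge, a count of the nodes of $S$ that it calibrates.

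## IV. Networks That Require Many Observers

We now construct graphs that give the lower bounds. They contain many pairs of sources. For each pair, the distances from one source are twice those from the other, up to a shift, except at a set of nodes that "touch" the pair. Each node touches few pairs, so many observers are needed to separate them all.

The difficulty is to keep $\psi$ small. Attaching a few observers by long paths would not work, since the edges of those paths would reveal the speed. Instead, we prescribe the distances to a set of special nodes and read off the edges from them. Realizing graphs through their distance vectors is a standard device [12], [13]. What is new here is the set of vectors.

### A. Dyadic Configurations

Take $2^q$ tokens, bundled into packets numbered $0,1,\dots,q$ of sizes $1,1,2,4,\dots,2^{q-1}$. Place each packet on a site of a finite set $\Sigma$.

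**Definition 2.** The set $\mathcal H_q(\Sigma)$ of *dyadic configurations* consists of the resulting count vectors
$$
h=\mathbf e_{i_0}+\sum_{u=1}^q2^{u-1}\mathbf e_{i_u},\qquad i_0,\dots,i_q\in\Sigma .
$$
A configuration is *pure* if it equals $2^q\mathbf e_i$ for some $i$. For $A\subset\Sigma$, let $h(A)=\sum_{i\in A}h_i$. A *move* from $i$ to $l\ne i$ replaces $h$ by $h-\mathbf e_i+\mathbf e_l$.

A configuration has at most $q+1$ non-zero entries, and $|\mathcal H_q(\Sigma)|\le|\Sigma|^{q+1}$.

**Lemma 3.** *Let $h,h'\in\mathcal H_q(\Sigma)$ and $j\in\Sigma$.*

*(i) If $h\ne2^q\mathbf e_j$, there is a site $i\neq j$ such that $h-\mathbf e_i+\mathbf e_l\in\mathcal H_q(\Sigma)$ for every $l\in\Sigma$.*

*(ii) If $h\ne h'$ and they are not both pure, there is a set $Q\subset\Sigma$ with $1\le|Q|\le4$ such that $h(A)\not\equiv h'(A)\pmod{2^q}$ whenever $|A\cap Q|$ is odd.*

*Proof.* (i) Let $u$ be the first packet that is not on $j$, and let $i$ be its site. If $u\ge1$, packets $0,\dots,u-1$ lie on $j$, and their total size equals the size of packet $u$. Putting them on $i$ and packet $u$ on $j$ leaves $h$ unchanged. So we may assume that packet 0 lies on $i$. This packet is a single token and can be placed on any $l$.

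(ii) The vector $z=h-h'$ is non-zero and sums to zero. If $2^q$ divided all its entries, it would have entries $2^q$ and $-2^q$, and both configurations would be pure. Hence the largest $m$ such that $2^m$ divides all entries of $z$ satisfies $m\le q-1$. Let
$$
Q=\{i: z_i/2^m\text{ is odd}\},
$$
which is non-empty. If $|A\cap Q|$ is odd, then $z(A)/2^m$ is odd, so $2^q$ does not divide $z(A)$.

It remains to bound $|Q|$. Fix packet placements for $h$ and $h'$, and let $y$ be the contribution to $z$ of packets $0,\dots,m+1$. These have total size $2^{m+1}$ in each configuration, so $\sum_i|y_i|\le2^{m+2}$. All other packet sizes are multiples of $2^{m+1}$. Thus every $i\in Q$ has $y_i\equiv2^m\pmod{2^{m+1}}$, and so $|y_i|\ge2^m$. Therefore $|Q|\le4$. ∎

### B. The Construction

Fix $q\ge4$ and let $N=2^q$. Let $\Sigma$ be the disjoint union of

- a *home site* $*$;
- the set $J=\{1,\dots,N/2\}\times\{1,2\}$ of *source sites*;
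- a set $B$ of $q$ *beacon sites*;
- a set $Z$ of $q+2$ *clock sites*.

Then $|\Sigma|=N+2q+3\le2N$. For $h\in\mathcal H_q(\Sigma)$, let $\rho(h)=N-h_*$ be the number of tokens away from home. We define two families of functions on $\mathcal H_q(\Sigma)$.

The first family will give the distances from the sources and clocks. Choose distinct non-empty subsets $B_1,\dots,B_{N/2}$ of $B$. Put $R_{(p,1)}=\{2p\}$ and $R_{(p,2)}=\{2p-1,2p\}$, and define
$$
f_j(h)=\begin{cases}N-h_j+\displaystyle\sum_{i\in B_p}\big|R_j\cap\{1,\dots,h_i\}\big|, & j=(p,\lambda)\in J,\\[3mm] N-h_j, & j\in Z.\end{cases} \tag{4}
$$

The second family is an error-correcting code for $h$ that changes slowly under moves. Choose $A_1,\dots,A_{16q}\subset\Sigma$ so that every $Q\subset\Sigma$ with $1\le|Q|\le4$ has odd intersection with $A_t$ for at least $2q+1$ indices $t$. This is a weak form of the small-bias property of [14], and independent uniformly random subsets achieve it with positive probability. Indeed, by Hoeffding's inequality a given $Q$ fails with probability at most $e^{-2(6q)^2/(16q)}=e^{-9q/2}$, and there are at most $(2N)^4\le2^{5q}<e^{9q/2}$ sets $Q$.

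Let $(\gamma_1(y),\gamma_2(y))$ be the point reached after $y$ unit steps around the boundary of the square $[0,N/4]^2$, starting from the origin. This point determines $y$ modulo $N$. Let $\gamma_0\equiv0$. Each $\gamma_k$ is non-negative, vanishes at $0$ and $N$, and changes by at most 1 when $y$ changes by 1. Put
$$
L=\{1,\dots,16q\}\times\{0,1,2\}\times\{0,1\},
$$
so that $|L|=96q$. For $w=(t,k,\kappa)\in L$, define
$$
c_w(h)=\left\lfloor\frac{N+\rho(h)+\gamma_k(h(A_t))+\kappa}{2}\right\rfloor . \tag{5}
$$

**Lemma 4.** *Let $w\in L$ and $h,h'\in\mathcal H_q(\Sigma)$.*

*(i) A move changes $\rho$ and $c_w$ by at most 1. A move to $*$ lowers $\rho$ by 1 and does not raise $c_w$.*

*(ii) $\rho(h)\le c_w(h)\le\rho(h)+N/2$. Moreover, $c_w(N\mathbf e_*)=N/2$, and $c_w(N\mathbf e_i)=N$ for $i\neq*$.*

*(iii) If $h\neq h'$ and they are not both pure, then $c_u(h)\ne c_u(h')$ for at least $2q+1$ indices $u\in L$.*

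*Proof.* (i) A move changes each of $\rho(h)$ and $\gamma_k(h(A_t))$ by at most 1. So the numerator in (5) changes by at most 2, and it cannot increase if $\rho$ decreases.

(ii) The lower bound follows from $N\ge\rho(h)$. The number $h(A_t)$ is within $\rho(h)$ of $N$ if $*\in A_t$, and within $\rho(h)$ of $0$ otherwise. Hence $\gamma_k(h(A_t))\le\rho(h)$, which gives the upper bound. For pure $h$ we have $\gamma_k(h(A_t))=0$, which gives the stated values.

(iii) We have $c_{(t,k,0)}(h)+c_{(t,k,1)}(h)=N+\rho(h)+\gamma_k(h(A_t))$. The six functions with first index $t$ therefore determine $\rho(h)$, by taking $k=0$, and then $h(A_t)$ modulo $N$. By Lemma 3(ii) and the choice of the sets $A_t$, this residue differs between $h$ and $h'$ for at least $2q+1$ values of $t$. ∎

The functions $c_w$ are not yet distances to nodes. To make them so, we introduce a second configuration $g\in\mathcal H_{q-1}(L)$, which has $N/2$ tokens, and set
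$$
x_w(h,g)=\max\{\rho(h),\ c_w(h)-g_w\}. \tag{6}
$$
By Lemma 4(ii), $x_w(h,g)=c_w(h)$ whenever $g_w=0$. Thus $g$ alters at most $q$ entries of the code, which Lemma 4(iii) tolerates.

**Definition 3.** The nodes of $G_q$ are the distinct pairs
$$
v(h,g)=\big(h,\ (x_w(h,g))_{w\in L}\big),\qquad h\in\mathcal H_q(\Sigma),\quad g\in\mathcal H_{q-1}(L).
$$
The *coordinates* of this node are $f_j(h)$ for $j\in J\cup Z$ and $x_w(h,g)$ for $w\in L$. Two distinct nodes are adjacent if each coordinate differs by at most 1 between them.

Let $i\ne*$ and $h=N\mathbf e_i$. Then $\rho(h)=c_w(h)=N$, so $x_w(h,g)=N$ for all $w$ and $g$. Hence exactly one node has this configuration, and we call it $v_i$. For $w\in L$, let $o_w=v(N\mathbf e_*,\tfrac N2\mathbf e_w)$.

**Lemma 5.** *The graph $G_q$ is connected. For every node $v=v(h,g)$,*
$$
d(v_j,v)=f_j(h)\quad(j\in J\cup Z),\qquad d(o_w,v)=x_w(h,g)\quad(w\in L).
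$$

*Proof.* All coordinates are non-negative integers. The coordinate $f_j$ vanishes exactly at $v_j$. The coordinate $x_w$ vanishes exactly when $h=N\mathbf e_*$ and $g_w=N/2$, that is, at $o_w$. A coordinate changes by at most 1 along an edge, so it is at most the distance to its zero. It now suffices to show that a positive coordinate can always be lowered by 1 along an edge.

Suppose that $f_j(h)>0$, and take $i\ne j$ from Lemma 3(i). If $j=(p,\lambda)$, $i\in B_p$ and $h_i\in R_j$, move a token from $i$ to $*$. This lowers the sum in (4) by 1 and leaves $h_j$ unchanged. In all other cases, move a token from $i$ to $j$. This raises $h_j$ by 1 and leaves the sum, if present, unchanged. Either way, $f_j$ drops by exactly 1.

For $j'\ne j$, the function $f_{j'}$ depends on neither $h_j$ nor $h_*$. It is affected only through $h_i$, and so changes by at most 1. Keeping $g$ fixed, every $x_w$ changes by at most 1, by Lemma 4(i). The new node is therefore a neighbor of $v$.

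Now suppose that $x_w(h,g)>0$. If $g_w<N/2$, obtain $g'\in\mathcal H_{q-1}(L)$ by moving a token to $w$, using Lemma 3(i). If $g_w=N/2$, let $g'=g$.

*Case 1: $c_w(h)-g_w>\rho(h)$.* Then $g_w<N/2$ by Lemma 4(ii). Passing to $v(h,g')$ lowers $x_w$ by exactly 1, changes every other $x_u$ by at most 1, and changes no $f_j$.

*Case 2: $c_w(h)-g_w\le\rho(h)$.* Then $x_w(h,g)=\rho(h)>0$. By Lemma 3(i), we can obtain $h'\in\mathcal H_q(\Sigma)$ by moving a token to $*$. We claim that
$$
c_w(h')-g'_w\le\rho(h')=\rho(h)-1 .
$$
If $g_w<N/2$, this holds because $c_w(h')\le c_w(h)$ and $g'_w=g_w+1$. If $g_w=N/2$, it holds by Lemma 4(ii). So passing to $v(h',g')$ lowers $x_w$ by exactly 1.

For $u\ne w$, each of $c_u$ and $g_u$ changes by $0$ or $-1$. Their difference thus changes by at most 1, and so does $x_u$. Finally, no $f_j$ depends on $h_*$, so each $f_j$ changes by at most 1. Hence $v(h',g')$ is a neighbor of $v$. ∎

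### C. The Number of Observers

We first show that few observers suffice when the speed is known.

**Proposition 4.** $\psi(G_q)\le100q$.

*Proof.* Let $W=\{o_w:w\in L\}\cup\{v_i:i\in B\cup Z\}$, so that $|W|\le98q+2\le100q$. Suppose that $v=v(h,g)$ and $v'=v(h',g')$ satisfy $d(v,\cdot)=d(v',\cdot)+b$ on $W$. We show that $v=v'$, using Lemma 5 throughout.

A configuration occupies at most $q+1$ sites, so it leaves some clock site empty. Hence $\max_{j\in Z}d(v,v_j)=N$, and likewise for $v'$. It follows that $b=0$, and so $x_w(h,g)=x_w(h',g')$ for all $w$. If $h=h'$, this gives $v=v'$.

Assume that $h\ne h'$. At most $2q$ indices $w$ have $g_w\ne0$ or $g'_w\neq0$, and at all other indices $c_w(h)=c_w(h')$. By Lemma 4(iii), both configurations are pure, say $h=N\mathbf e_i$ and $h'=N\mathbf e_{i'}$ with $i\ne i'$. Up to symmetry, there are three cases.

- If $i=*$, then $x_w(h,g)\le N/2<N=x_w(h',g')$.
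- If $i\in B\cup Z$, then $v\in W$, so $d(v',v)=d(v,v)=0$.
- If $i,i'\in J$, write $i=(p,\lambda)$. For $l\in B$, the distance $d(v_i,v_l)=f_i(N\mathbf e_l)$ is $N+\lambda$ if $l\in B_p$ and $N$ otherwise. The sets $B_p$ are distinct and non-empty, so these distances determine $(p,\lambda)$, and $i=i'$.

Each case is a contradiction. ∎

When the speed is unknown, every small observer set fails, wherever it is placed.

**Proposition 5.** *The diameter of $G_q$ is at most $2N$. If $|U|<N/(2q+2)$, then two nodes at distance $N$ are confusable on $U$. In particular,*
$$
\psi_{\rm aff}(G_q)\ge\frac{2^{q-1}}{q+1}.
$$

*Proof.* For $j\in Z$ we have $f_j\le N$, so every node is within distance $N$ of $v_j$. This bounds the diameter.

Say that a node with configuration $h$ *touches* $p\in\{1,\dots,N/2\}$ if $h_{(p,1)}>0$, or $h_{(p,2)}>0$, or $h_i=2p-1$ for some $i\in B$. Each non-zero entry of $h$ accounts for at most one $p$, so a node touches at most $q+1$ values. As $(q+1)|U|<N/2$, some $p$ is touched by no node of $U$.

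Let $u\in U$ have configuration $h$, and let $m$ be the number of $i\in B_p$ with $h_i\ge2p$. All other $i\in B_p$ have $h_i\le2p-2$. By (4) and Lemma 5, $d(v_{(p,\lambda)},u)=N+\lambda m$ for $\lambda=1,2$. Therefore
$$
d(v_{(p,2)},u)=2\,d(v_{(p,1)},u)-N\qquad\text{for all }u\in U.
$$
These two nodes are confusable, and their distance is $f_{(p,1)}(N\mathbf e_{(p,2)})=N$. ∎

*Proof of Theorem 1.* The upper bounds were proved in Section III.

(i) The graph $G_q$ has at most $(2N)^{q+1}(96q)^q$ nodes, so
$$
\log|V(G_q)|\le(q+1)^2+q\log(96q)\le\Big(q+1+\tfrac12\log(96q)\Big)^2 .
$$
Let $\theta=\sqrt{\log n}$, and let $q$ be the largest integer with $q+1+\frac12\log(96q)\le\theta$. For large $n$ we have $q\ge4$, and $G_q$ has at most $n$ nodes. Since $q+1\le\theta$, the maximality of $q$ gives $2^q>2^\theta/(4\sqrt{96\theta})$. By Propositions 4 and 5,
$$
\frac{\psi_{\rm aff}(G_q)}{\psi(G_q)}\ge\frac{2^q}{200\,q(q+1)}\ge c\,\theta^{-5/2}\,2^{\theta}.
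$$

(ii) Take $q=\lfloor k/100\rfloor\ge4$. Then $\psi(G_q)\le k$ and $\psi_{\rm aff}(G_q)\ge2^{q-1}/(q+1)\ge2^{k/100}/k$. ∎

## V. Conclusion

Treating the spreading speed as unknown costs only a few observers in bipartite or sparse networks, which supports the modeling choice of [1] on such networks. In general, this single unknown can raise the number of observers exponentially. On networks with at most $n$ nodes, the worst-case factor is $2^{\sqrt{\log n}}$ up to a power of $\log n$, and GSC stays within this bound.

We have not determined the power of $\log n$ in Theorem 1(i), or the exponential rate in Theorem 1(ii), where the constant 100 was not optimized. Our results also concern vanishing noise on a fixed graph. It would be interesting to find the price of an unknown speed when the ratio $\sigma/\mu$ stays fixed as the network grows.

## Appendix: Proof of Proposition 1

Let $\xi_0$ and $(\xi_e)_{e\in E}$ be independent standard Gaussian variables. Generate the delay of $e$ as $\mu(1+\eta\xi_e)$ if this is non-negative, and as an independent $\mathcal{TN}(\mu,\eta^2\mu^2)$ sample otherwise. This gives the required distribution.

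The event $\mathcal E=\{\eta\sum_{e\in E}|\xi_e|<1/2\}$ has probability tending to 1 as $\eta\to0$. On $\mathcal E$, every fastest path is a shortest path, so
$$
\mathbf T=t_0\mathbf 1+\mu(\mathbf d_s+\eta\mathbf X_s), \tag{7}
$$
where the entry of $\mathbf X_s$ at $u$ is the minimum of $\sum_{e\in P}\xi_e$ over shortest paths $P$ from $s$ to $u$. Let $\mathbf Y_s=\xi_0\mathbf 1+\mathbf X_s$.

We claim that the law of $\mathbf Y_s$ has the same null sets as Lebesgue measure on $\mathbb R^U$. For a shortest-path spanning tree $F$ rooted at $s$, define $\mathbf Y^F$ in the same way, using only paths in $F$. The variable $\xi_0$ and the variables on the edges of $F$ are in linear bijection with the resulting sums at all nodes of $V$. Hence $\mathbf Y^F$ is a non-degenerate Gaussian vector.

The vector $\mathbf Y_s$ always equals one of the finitely many $\mathbf Y^F$, so its law is absolutely continuous. Conversely, fix $F$ and condition on $\xi_0$ and the variables on $F$. With positive conditional probability, the remaining variables are so large that $\mathbf Y_s=\mathbf Y^F$. Thus every null set of $\mathbf Y_s$ is a null set of $\mathbf Y^F$, and the claim follows.

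Suppose that $U$ is affinely resolving and $|U|\ge3$. For a non-constant vector $\mathbf y$, let $\nu(\mathbf y)$ be its projection orthogonal to $\mathbf 1$, normalized to unit length. Nodes with non-constant $\mathbf d_s$ have distinct values of $\nu(\mathbf d_s)$, and at most one node $s_0$ has a constant distance vector.

Consider the estimator that outputs a node $s$ with $\|\nu(\mathbf T)-\nu(\mathbf d_s)\|<\sqrt\eta$. For small $\eta$ there is at most one such node. If there is none, it outputs $s_0$, or an arbitrary fixed node if $s_0$ does not exist. Its error probability does not depend on $t_0$ or $\mu$.

If the source $s$ has non-constant $\mathbf d_s$, then (7) shows that $\|\nu(\mathbf T)-\nu(\mathbf d_s)\|$ is $O(\eta)$ in probability, so the error probability tends to 0. If the source is $s_0$, then $\nu(\mathbf T)=\nu(\mathbf Y_{s_0})$ on $\mathcal E$. By the claim and $|U|\ge3$, the law of $\nu(\mathbf Y_{s_0})$ has no atoms. The probability that it lies within $\sqrt\eta$ of a fixed finite set therefore tends to 0.

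Now suppose that $\mathbf d_s=a\mathbf d_{s'}+b\mathbf 1$ with $s\ne s'$ and $a>0$. Consider two hypotheses with random start times:

- the source is $s$, with $\mu=1$ and $t_0=\eta\xi_0$;
- the source is $s'$, with $\mu=a$ and $t_0=b+a\eta\xi_0$.

By (7), on $\mathcal E$ the vector $(\mathbf T-\mathbf d_s)/\eta$ equals $\mathbf Y_s$ under the first hypothesis and $a\mathbf Y_{s'}$ under the second. The laws of these two vectors do not depend on $\eta$ and have the same null sets, so their total variation distance is some $\Delta<1$. The error probabilities of any estimator under the two hypotheses sum to at least $1-\Delta-2\,\mathbb P(\mathcal E^c)$. Hence $\liminf_{\eta\to0}P_e(U,\eta)\ge(1-\Delta)/2>0$. ∎

## References

[1] W. Tang, F. Ji, and W. P. Tay, "Estimating infection sources in networks using partial timestamps," arXiv:1711.01537, 2017.

[2] P. C. Pinto, P. Thiran, and M. Vetterli, "Locating the source of diffusion in large-scale networks," *Phys. Rev. Lett.*, vol. 109, 068702, 2012.

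[3] F. Ji, W. Tang, and W. P. Tay, "On the properties of Gromov matrices and their applications in network inference," arXiv:1810.05333, 2018.

[4] S. Xu *et al.*, "Identifying the diffusion source in complex networks with limited observers," *Physica A*, vol. 527, 121267, 2019.

[5] J. Cáceres, C. Hernando, M. Mora, I. M. Pelayo, M. L. Puertas, C. Seara, and D. R. Wood, "On the metric dimension of Cartesian products of graphs," *SIAM J. Discrete Math.*, vol. 21, no. 2, pp. 423–441, 2007.

[6] X. Chen, X. Hu, and C. Wang, "Approximability of the minimum weighted doubly resolving set problem," arXiv:1404.4676, 2014.

[7] B. Spinelli, L. E. Celis, and P. Thiran, "The effect of transmission variance on observer placement for source-localization," *Applied Network Science*, vol. 2, 20, 2017.

[8] V. Lecomte, G. Ódor, and P. Thiran, "The power of adaptivity in source identification with time queries on the path," arXiv:2002.07336, 2020.

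[9] P. Mürmann, R. Jaccard, M. Dreveton, A. Alavi Razavi Ravari, and P. Thiran, "Reducing sensor requirements by relaxing the network metric dimension," arXiv:2505.11193, 2025.

[10] R. C. Tillquist, R. M. Frongillo, and M. E. Lladser, "Getting the lay of the land in discrete space: A survey of metric dimension and its applications," arXiv:2104.07201, 2021.

[11] S. Khuller, B. Raghavachari, and A. Rosenfeld, "Landmarks in graphs," *Discrete Appl. Math.*, vol. 70, no. 3, pp. 217–229, 1996.

[12] C. Hernando, M. Mora, I. M. Pelayo, C. Seara, and D. R. Wood, "Extremal graph theory for metric dimension and diameter," *Electron. J. Combin.*, vol. 17, R30, 2010.

[13] L. Mol, M. J. H. Murphy, and O. R. Oellermann, "The threshold dimension of a graph," arXiv:2001.09168, 2020.

[14] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, no. 4, pp. 838–856, 1993.
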